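# THE MINIMAX COST OF FEEDBACK IN ESTIMATING A SMOOTH COUNTING PROCESS INTENSITY FUNCTION AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the multiplicative intensity model the exposure may react to past events. We determine, up to constants, the worst-case cost of this feedback for estimating the intensity function or a derivative at a time $t\in[0,1]$. We assume Hölder smoothness $\beta>1$ and an exposure that is bounded by $n$ and has unspecified dynamics. Compared with the same exposure fixed in advance, feedback divides the effective exposure by $\sqrt{\log n\log\log n}$ if $t>0$, and by $\sqrt{\log n}$ if $t=0$. Both are of smaller order than the factor $\log n$ familiar from adaptive regression. The optimal estimator needs upper bounds on $\beta$ and on the Hölder norm, but no bandwidth. If the exposure is nonincreasing, $t>0$ and $\beta$ is known, feedback costs only a constant. We also give an example where maximum partial likelihood is inconsistent for the first derivative and the proposed estimator is consistent.

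*Key words and phrases:* Adaptive design, Christoffel function, counting process, intensity function, local polynomial methods, martingale, minimax estimation, modulus of continuity, multiplicative intensity model, partial likelihood.

## 1. Introduction

The multiplicative intensity model of Aalen (1978) owes much of its reach to the freedom it leaves to the exposure process. Subjects may enter or leave observation in any predictable way, and the partial likelihood is the same as if their exposure had been fixed beforehand. The pointwise theory of smoothing makes little use of this freedom. The limit theorems for the kernel estimator of Ramlau-Hansen (1983), the local linear estimators of Nielsen and Tanggaard (2001), and the maximum local partial likelihood estimator (MLPLE) of Chen (2011) assume that the normalized exposure has a positive deterministic limit, which removes the effect of feedback. Model selection results, such as those of Reynaud-Bouret (2006) and Baraud and Birgé (2009), concern integrated losses.

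Related questions have been studied in regression. For a fixed design, the best accuracy is described by a modulus of continuity (Donoho (1994); Juditsky and Nemirovski (2009)). Delattre and Gaïffas (2011) obtained random rates for kernel estimators under arbitrary predictable designs. Their method covers smoothness up to one, and they noted the difficulty of extending it to local polynomials. For linear models with predictable covariates, the bounds of Lai and Wei (1982) and Abbasi-Yadkori, Pál and Szepesvári (2011) inflate the variance by the log-determinant of the information matrix, which is of order $\log n$. Lattimore (2023) and Hu and Simchi-Levi (2026) showed that bounds of this kind cannot be improved in general. One might therefore expect a loss of $\log n$ as soon as a local slope is fitted, as it is in boundary correction and derivative estimation.

In this paper we show that the loss in the multiplicative intensity model is smaller, and we find its order. Suppose the intensity has Hölder smoothness $\beta>1$, and that nothing is known about the predictable exposure $Y$ except $0\le Y\le n$. Put
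$$
\lambda_n=\begin{cases}\sqrt{\log n\,\log\log n},&0<t\le1,\\ \sqrt{\log n},&t=0.\end{cases}\tag{1.1}
$$
We construct an estimator whose derivatives of order less than $\beta$ at $t$ are as accurate, up to a constant, as the best estimators for the fixed exposure $Y/\lambda_n$. We prove that no sequence of smaller order can replace $\lambda_n$.

The improvement on $\log n$ comes from the direction of time. The current time lies to the right of all earlier exposure, and hence of the zeros of the associated orthogonal polynomials. This reduces the difficult part of the problem to detecting a signal of constant sign spread over $O(\log n)$ blocks. The appearance of a square root in such detection problems is known from fixed-design testing over orthants and monotone cones; see Wei, Wainwright and Guntuboyina (2019).

Section 2 describes the model and the benchmark, and Section 3 defines the estimator. The upper and lower bounds are proved in Section 4. Section 5 treats right-censored data, and Section 6 gives a comparison with maximum partial likelihood. Section 7 contains a discussion. A lemma on the local structure of Hölder functions is proved in the Appendix.

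## 2. The Model and a Benchmark for Accuracy

We observe $(N,Y)$ on $[0,1]$, where $N$ is a counting process with intensity process $Y(s)\alpha(s)$ with respect to some filtration $(\mathcal F_s)$, and $Y$ is predictable with $0\le Y\le n$. Let $\mathcal P_n(\alpha)$ be the set of all laws of $(N,Y)$ that arise in this way. As in partial likelihood inference, the mechanism that generates $Y$ is unspecified. We write $\mu(ds)=Y(s)\,ds$. For a candidate intensity $\gamma$ we put $dM_\gamma=dN-\gamma\,d\mu$, so that $M_\alpha$ is a martingale. For the standard facts on stochastic integrals and likelihood ratios we refer to Andersen et al. (1993).

For $\beta>1$ let $r=\lceil\beta\rceil-1$ and
$$
\|f\|_\beta=\max\Big\{\max_{j\le r}\|f^{(j)}\|_\infty,\ \sup_{s\ne s'}\frac{|f^{(r)}(s)-f^{(r)}(s')|}{|s-s'|^{\beta-r}}\Big\}.
$$
Fix $L\ge2$ and let $\Sigma_\beta=\{\alpha\ge0:\|\alpha\|_\beta\le L\}$. These sets are compact in $C[0,1]$ and decrease with $\beta$, and $\Sigma_\beta=\bigcap_{1<\beta'<\beta}\Sigma_{\beta'}$.

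The target is $\alpha^{(\nu)}(t)$, for a fixed $t\in[0,1]$ and an integer $0\le\nu\le r$. The *modulus of the realized exposure* is
$$
\omega_\mu(\lambda)=\sup\Big\{|f^{(\nu)}(t)|:\ \|f\|_\beta\le1,\ \int f^2d\mu\le\lambda\Big\}.\tag{2.1}
$$
It is observable, it decreases when exposure is added, and $\omega_\mu(C\lambda)\le\sqrt C\,\omega_\mu(\lambda)$ for $C\ge1$.

When $Y$ is deterministic, $\omega_\mu(1)$ is the order of the minimax error. We recall the classical argument. By the Hahn–Banach theorem, $f^{(\nu)}(t)=\Phi(f)+\int\phi f\,d\mu$, where $|\Phi(f)|\le\omega_\mu(1)\|f\|_\beta$ and $\int\phi^2d\mu\le\omega_\mu(1)^2$. So $\int\phi\,dN$ has mean squared error at most $(L^2+L)\omega_\mu(1)^2$. Conversely, if $f$ is nearly extremal in (2.1) with $\lambda=1$, the intensities $1+f/2$ and $1$ give laws at Kullback–Leibler divergence at most $1/4$.

Since $\omega_\mu(\lambda)=\omega_{\mu/\lambda}(1)$, an error of order $\omega_\mu(\lambda)$ amounts to losing a factor $\lambda$ in exposure.

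## 3. Definition of the Information Clock and the Estimator

Fix an integer $p\ge1$, and let $\Pi_p$ be the polynomials of degree at most $p$. Choose $c_p$ so that $\sup_{[0,1]}P^2\le c_p\int_{-1}^0P^2$ for all $P\in\Pi_p$. The left endpoints of the dyadic windows around $t$ form the set
$$
A_n=\{\max(t-2^{-j},0):\ 0\le j\le\lceil\log_2n\rceil\}.
$$
When $t=0$, this set has only one element.

Fix $a\in A_n$, and suppress it from the notation. For $a\le s\le1$ define
$$
\|P\|_{[s]}^2=c_p\int_{a-1}^aP(x)^2dx+\int_a^sP^2d\mu,\qquad
w(s)=\max_{0\ne P\in\Pi_p}\frac{|P(s)|}{\|P\|_{[s]}},\qquad
U(s)=\int_a^sw^2d\mu .
$$
If $\mathbf V_s$ is the Gram matrix of $\mathbf g(x)=(1,x,\dots,x^p)^\top$ for this norm, then $w(s)^2=\mathbf g(s)^\top\mathbf V_s^{-1}\mathbf g(s)$. Thus $w(s)$ is the nominal standard error of a polynomial fit at its right boundary, and $w^{-2}$ is a Christoffel function.

The process $w$ is continuous and adapted, with $0<w\le1$. Differentiating the log-determinant and using $\mathbf V_1\le(n+1)\mathbf V_a$, we get
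$$
U(s)=\log\frac{\det\mathbf V_s}{\det\mathbf V_a}\le K:=\lceil(p+1)\log(n+1)\rceil .
$$
We call $U$ the *information clock*.

**Lemma 3.1.** *For $a\le s\le s'\le1$ and $P\in\Pi_p$,*
$$
\|P\|_{[s']}^2\le e^{U(s')-U(s)}\|P\|_{[s]}^2,\tag{3.1}
$$
$$
w(s')^2\ge e^{-\{U(s')-U(s)\}}w(s)^2.\tag{3.2}
$$

**Proof.** We have $d\|P\|_{[s]}^2=P^2d\mu\le\|P\|_{[s]}^2\,dU$, which gives (3.1). Let $P_0,\dots,P_p$ be the orthonormal polynomials for $\|\cdot\|_{[s]}$. Their zeros are real and lie in $[a-1,s]$ (Szegő (1975, Theorem 3.3.1)). Hence $\max_PP(x)^2/\|P\|_{[s]}^2=\sum_jP_j(x)^2$ is nondecreasing in $x\ge s$. Take $x=s'$ and apply (3.1). $\square$

The determinant identity and (3.1) are standard in adaptive regression (Lai and Wei (1982); Abbasi-Yadkori, Pál and Szepesvári (2011)). Inequality (3.2) is particular to a design that is ordered in time.

Define stopping times $\sigma_i=\inf\{s\ge a:U(s)\ge i\}$, with $\inf\emptyset=1$, and blocks $I_i=(\sigma_i,\sigma_{i+1}]$ for $0\le i<K$. The partial likelihood ratios of $\gamma e^{\pm w}$ against $\gamma$ on $I_i$, and their difference, are
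$$
\Lambda_i^\pm(\gamma)=\exp\Big\{\pm\int_{I_i}w\,dN-\int_{I_i}(e^{\pm w}-1)\gamma\,d\mu\Big\},\qquad D_i(\gamma)=\Lambda_i^+(\gamma)-\Lambda_i^-(\gamma).
$$

Given a constant $\Gamma$, let $\mathcal A$ be the set of continuous $\gamma:[0,1]\to[0,L]$ that pass two tests for every $a\in A_n$. The first is
$$
\max_{k\le K}\Big|\sum_{i<k}D_i(\gamma)\Big|\le\Gamma\lambda_n.\tag{3.3}
$$
The second is that, for every $g(s)=2^{-j}(s-\sigma_i)^l$ with $0\le i<K$, $0\le l\le p$ and $0\le j\le\lceil\log_2n\rceil$,
$$
\Big|\int_{\sigma_i}^sg\,dM_\gamma\Big|\le\frac14\int_{\sigma_i}^sg^2d\mu+\Gamma\log\log n\quad\text{for all }s\in[\sigma_i,1].\tag{3.4}
$$
Integrals of this form are over $(\sigma_i,s]$.

The estimator is a smoothest function that passes the tests, a principle used in regression by Davies, Kovac and Meise (2009), among others. Let
$$
\hat\beta=\sup\{\beta\in(1,p+1]:\Sigma_\beta\cap\mathcal A\ne\emptyset\},
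$$
and let $\hat\alpha$ be any measurable selection from $\Sigma_{\hat\beta}\cap\mathcal A$. This set is nonempty by compactness, since $\mathcal A$ is closed. If no $\beta$ qualifies, put $\hat\alpha=0$. The definition involves neither the true $\beta$ nor $\nu$.

## 4. Properties of the Estimator

We use the following conditions.

- C1. (Bounded predictable exposure). The law of $(N,Y)$ belongs to $\mathcal P_n(\alpha)$.
- C2. (Smooth intensity). $\alpha\in\Sigma_\beta$, where $1<\beta\le p+1$, and $0\le\nu<\beta$.
- C3. (Nonincreasing exposure; Section 5 only). The paths of $Y$ are nonincreasing.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $p,\beta,L,t$ and $\Gamma$, but not on $n$, $\alpha$ or the law of $Y$. Statements for large $n$ are uniform in the same sense.

### 4.1. Accuracy under arbitrary exposure

**Theorem 4.1 (Upper bound).** *Let $\delta\in(0,1)$, and let $\Gamma$ be sufficiently large in terms of $p,L,\delta$. Under C1 and C2, for all large $n$,*
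$$
\Pr\big\{|\hat\alpha^{(\nu)}(t)-\alpha^{(\nu)}(t)|\le C\,\omega_\mu(\lambda_n)\big\}\ge1-\delta .
$$
*If $t>0$, this probability tends to one. Moreover, $\{\gamma^{(\nu)}(t):\gamma\in\Sigma_\beta\cap\mathcal A\}$ is a confidence set of level $1-\delta$ whose diameter never exceeds $C\omega_\mu(\lambda_n)$.*

Only the first step of the proof is probabilistic. The others hold for every sample path.

**Proof of Theorem 4.1.** *Step 1: the true intensity passes the tests.* For $u=\pm1/(4L)$, the process $\exp\{u\int g\,dN-\int(e^{ug}-1)\alpha\,d\mu\}$ is a nonnegative martingale. It dominates $\exp\{u\int g\,dM_\alpha-u^2L\int g^2d\mu\}$. By the maximal inequality, a given instance of (3.4) fails for $\gamma=\alpha$ with probability at most $2(\log n)^{-\Gamma/(4L)}$. There are $O(\log^3n)$ instances, so the total failure probability tends to zero if $\Gamma\ge16L$.

Similarly, $\mathbb E\{\Lambda_i^\pm(\alpha)\mid\mathcal F_{\sigma_i}\}=1$. For each integer $m\ge2$, the power $\Lambda_i^\pm(\alpha)^m$ is a variable of conditional mean one multiplied by
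$$
\exp\int_{I_i}\{e^{\pm mw}-1-m(e^{\pm w}-1)\}\alpha\,d\mu\le C_m .
$$
Here we used $w\le1$ and $\int_{I_i}w^2d\mu\le1$. Thus the $D_i(\alpha)$ are martingale differences with bounded conditional moments of every order.

If $t=0$ there is one value of $a$. By Doob's inequality, (3.3) fails with probability at most $C'/\Gamma^2$, where $C'$ depends only on $p$ and $L$.

If $t>0$, replace $D_i$ by $D_i1\{|D_i|\le K^{1/4}\}$ and recenter. By the sixteenth moment bound, truncation has an effect with probability $O(K^{-3})$, and recentering changes the partial sums by $o(1)$. We use the inequality of Freedman (1975): a martingale that starts at zero, with increments bounded by $b$ and predictable variation bounded by $v$, ever exceeds $x$ with probability at most $\exp\{-x^2/(2v+2bx)\}$. Take $b=2K^{1/4}$, $v=C'K$ and $x=\Gamma\lambda_n/2$. Since $bx=o(K)$, the bound is $O(K^{-3})$ for $\Gamma$ large. There are $O(K)$ values of $a$.

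It follows that $\Pr(\alpha\in\mathcal A)\ge1-\delta$ for large $n$, and that this probability tends to one if $t>0$.

*Step 2: a difference of constant sign is detected.* Let $\gamma_1,\gamma_2\in\mathcal A$ and $f=\gamma_1-\gamma_2$. Put $v_j=\int_{I_j}w|f|\,d\mu$. If $f\ge0$ on $I_j$, then
$$
\Lambda_j^+(\gamma_2)\ge e^{v_j/2}\Lambda_j^+(\gamma_1),\qquad\Lambda_j^-(\gamma_2)\le e^{-v_j/2}\Lambda_j^-(\gamma_1).
$$
Also $\Lambda_j^+(\gamma_1)\Lambda_j^-(\gamma_1)=\exp\{-2\int_{I_j}(\cosh w-1)\gamma_1d\mu\}\ge e^{-2L}$. By the arithmetic–geometric mean inequality,
$$
D_j(\gamma_2)-D_j(\gamma_1)\ge\Lambda_j^+(\gamma_1)(e^{v_j/2}-1)+\Lambda_j^-(\gamma_1)(1-e^{-v_j/2})\ge4e^{-L}\sinh(v_j/4)\ge cv_j^2 .
$$
The case $f\le0$ is symmetric. So if $f$ does not change sign on $[\sigma_i,\sigma_k]$, test (3.3) gives
$$
\sum_{i\le j<k}v_j^2\le C\lambda_n.\tag{4.1}
$$
Test (3.4), applied to both candidates, gives
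$$
\Big|\int_{\sigma_i}^sgf\,d\mu\Big|\le\frac12\int_{\sigma_i}^sg^2d\mu+2\Gamma\log\log n.\tag{4.2}
$$

*Step 3: a difference comparable to a polynomial is small.* Let $a\in A_n$ and $a<a'\le1$. Suppose that $f=P\varphi$ on $[a,a']$, where $1\le\varphi\le2$ and $P\in\Pi_p$ has coefficients bounded by $C$. We claim that
$$
\int_a^{a'}f^2d\mu\le C\lambda_n.\tag{4.3}
$$
Divide $[a,a']$ into at most $2p$ intervals, on each of which $P$ does not change sign and $|P|$ is monotone. Since $\|P\|_{[a]}\le C$, it suffices to show for each such interval $[s_0,s_1]$ that
$$
\|P\|_{[s_1]}^2\le C\big(\|P\|_{[s_0]}^2+\lambda_n\big).
$$

If $U(s_1)-U(s_0)\le3$, this follows from (3.1). Otherwise let $i=\lfloor U(s_0)\rfloor+1$ and $k=\lfloor U(s_1)\rfloor$. Then $s_0<\sigma_i<\sigma_{i+1}<\sigma_k\le s_1$, and each of $I_i,\dots,I_{k-1}$ has $dU$-measure one. By (3.1),
$$
\|P\|_{[\sigma_{i+1}]}^2\le e^2\|P\|_{[s_0]}^2,\qquad\|P\|_{[s_1]}^2\le e\|P\|_{[\sigma_k]}^2 .
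$$
It remains to show that $\int_{\sigma_{i+1}}^{\sigma_k}P^2d\mu\le C\lambda_n$.

Suppose first that $|P|$ is nonincreasing. Let $i\le j\le k-2$, $s\in I_j$ and $s'\in I_{j+1}$. By (3.2),
$$
\frac{|P(s')|}{w(s')}\le e\,\frac{|P(s)|}{w(s)}\le e\,\frac{|f(s)|}{w(s)} .
$$
Integrating over $s\in I_j$ with respect to $dU=w^2d\mu$ shows that $|P|/w\le ev_j$ on $I_{j+1}$. Hence
$$
\int_{I_{j+1}}P^2d\mu=\int_{I_{j+1}}(P/w)^2\,dU\le e^2v_j^2,
$$
and (4.1) gives the bound.

Suppose next that $|P|$ is nondecreasing. For $s\in[\sigma_i,\sigma_k]$ and $l\le p$, equivalence of norms on $\Pi_p$ and scaling give
$$
|f(s)|\ge|P(s)|=\max_{[\sigma_i,s]}|P|\ge c_l(s-\sigma_i)^l,\qquad c_l:=c\,|P^{(l)}(\sigma_i)| .
$$
We take $c$ so small that $c_l\le1$. If $c_l\ge1/n$, round $c_l$ down to a power of two. This produces a weight $g\le|f|$ to which (4.2) applies. As $f$ does not change sign, we obtain
$$
\int_{\sigma_i}^{\sigma_k}c_l^2(s-\sigma_i)^{2l}\,d\mu\le16\,\Gamma\log\log n .
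$$
The same bound is trivial if $c_l<1/n$. Taylor's formula now gives $\int_{\sigma_i}^{\sigma_k}P^2d\mu\le C\log\log n\le C\lambda_n$. This proves (4.3).

*Step 4: localization.* Let $\gamma_1,\gamma_2\in\Sigma_\beta\cap\mathcal A$, with $f^{(\nu)}(t)\ne0$. Lemma A.1 provides a dyadic window $B=[t-h,t+h]\cap[0,1]$ on which $f$ has the form required in Step 3. If $h\ge1/n$, the left endpoint of $B$ belongs to $A_n$, so $\int_Bf^2d\mu\le C\lambda_n$. If $h<1/n$, the same bound holds because $\mu(B)\le2$. Part (iii) of the lemma gives $|f^{(\nu)}(t)|\le C\omega_\mu(\lambda_n)$, which is the assertion about the diameter.

Finally, if $\alpha\in\mathcal A$ then $\hat\beta\ge\beta$, so both $\alpha$ and $\hat\alpha$ belong to $\Sigma_\beta\cap\mathcal A$. $\square$

### 4.2. Optimality

The next theorem shows that $\lambda_n$ cannot be reduced, even if $\beta$ is known and an arbitrarily large constant is allowed in front of the modulus.

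**Theorem 4.2 (Lower bound).** *Let $\beta>1$, $0\le\nu<\beta$ and $t\in[0,1]$. For every $C_*<\infty$ and $\delta\in(0,1/2)$ there is $c_*>0$ such that, for all large $n$,*
$$
\inf_T\ \sup_{\alpha\in\Sigma_\beta}\ \sup_{\mathbb P\in\mathcal P_n(\alpha)}\mathbb P\big\{|T-\alpha^{(\nu)}(t)|>C_*\,\omega_\mu(c_*\lambda_n)\big\}\ge\frac12-\delta,
$$
*where the infimum is over all estimators based on $(N,Y)$.*

In the proof, the exposure approaches a random zero of $\alpha-1$ by rare jumps. A feedback rule then imitates these jumps under $\alpha\equiv1$. When $t>0$, the rule can make many attempts and stop after a convincing one. This last device is related to the iterated logarithm bounds of sequential testing (Farrell (1964)).

**Proof of Theorem 4.2.** We construct a law $\mathbb P\in\mathcal P_n(1)$ and a finite mixture $\mathbb Q$ of laws from $\mathcal P_n(\alpha)$, $\alpha\in\Sigma_\beta$, such that
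$$
\|\mathbb P-\mathbb Q\|_{TV}\le\delta+o(1),\qquad\mathbb Q\big\{|(\alpha-1)^{(\nu)}(t)|>2C_*\omega_\mu(c_*\lambda_n)\big\}\to1.\tag{4.4}
$$
On the last event, no estimate is within $C_*\omega_\mu(c_*\lambda_n)$ of both targets. So the failure probabilities of $T$ under $\mathbb P$ and $\mathbb Q$ add up to at least $1-\delta-o(1)$, and the theorem follows.

*Step 1: a single trial.* Let $\epsilon\le1/(2r)$ be a small constant, to be chosen in Step 2. Define nodes $x_1<\dots<x_r$ as follows.

- If $t=0$, put $h=1$ and use the points $l\epsilon$, $1\le l\le r$.
- If $t>0$, let $\exp\{-(\log n)^{2/3}\}\le h\le t$ and use the points $t-l\epsilon h$, $1\le l\le r$.

The estimates below are uniform in $h$. Put
$$
\Delta=n^{-1/4},\qquad R=\lfloor(\log n)/20\rfloor,\qquad m_i=4^i(h^{\beta-1}\Delta)^{-2},\qquad\tau=\sum_{i=1}^{R+1}m_i/n .
$$
Since $h=n^{-o(1)}$ and $8^R\le n^{0.11}$, we have $2^{R+1}\tau/\Delta\le n^{-1/8}$ for large $n$.

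Given $\mathbf b\in\{0,1\}^R$, let $Y=n$ on the following left-open, right-closed intervals, and $Y=0$ elsewhere.

- For $i\le R+1$, the interval $E_i$ has length $m_i/n$. The first starts at $x_1$, and the gap between $E_i$ and $E_{i+1}$ is $\Delta b_i2^{-i}$ for $i\le R$.
- For $2\le l\le r$, the interval $E_{R+l}$ starts at $x_l$ and has length $n^{-1/2}$.

The convex hull $H$ of $E_1,\dots,E_{R+1}$ has length at most $2\Delta$. Put
$$
\xi=x_1+\Delta\sum_{l=1}^Rb_l2^{-l},\qquad z_i=\sum_{l=i}^Rb_l2^{i-l}\le2,
$$
with $z_i=0$ for $i>R$. Then, for $i\le R+1$ and $s\in E_i$,
$$
s-\xi=-\Delta2^{-i}z_i+\mu[0,s]/n,\qquad0\le\mu[0,s]/n\le\tau.\tag{4.5}
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one near zero and supported in $(-1,1)$. Define
$$
\alpha_{\mathbf b}(s)=1+\theta h^{\beta-r}\chi\Big(\frac{s-t}h\Big)(s-\xi)\prod_{l=2}^r(s-x_l),
$$
omitting $\chi$ if $t=0$. We fix $\theta\in(0,1)$, independent of $\epsilon$ and $h$, so that $\|\alpha_{\mathbf b}-1\|_\beta\le1/2$. Then $\alpha_{\mathbf b}\in\Sigma_\beta$. All roots of the polynomial lie on one side of $t$, at distance at least $\epsilon h/2$. Therefore
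$$
|(\alpha_{\mathbf b}-1)^{(\nu)}(t)|\ge\theta2^{-r}\epsilon^{r-\beta}(\epsilon h)^{\beta-\nu}.\tag{4.6}
$$
On $H$ we have $|\alpha_{\mathbf b}-1|\le h^{\beta-1}|s-\xi|$, and on the remaining intervals $|\alpha_{\mathbf b}-1|\le n^{-1/2}$. By (4.5),
$$
\Big\{\int_{E_i}(\alpha_{\mathbf b}-1)^2d\mu\Big\}^{1/2}\le z_i+n^{-1/8},\qquad1\le i\le R+r.\tag{4.7}
$$

Let $y=c_1\lambda_n$, with $c_1>0$ to be chosen in Step 4. Draw the $b_i$ independently with success probability $y/R$, and generate $N$ with the above exposure and intensity function $\alpha_{\mathbf b}$. Call the resulting mixture $\mathbb Q^h$.

*Step 2: the modulus of the trial.* Let $\|f\|_\beta\le1$ and $\kappa=\inf_H|f'|$. If $\kappa>0$ then $f$ is monotone on $H$. So $b_i=1$ implies that $|f|\ge\kappa\Delta2^{-i-1}$ throughout one of $E_i$ and $E_{i+1}$. This gives $\int_{E_i\cup E_{i+1}}f^2d\mu\ge\kappa^2h^{2-2\beta}/4$. Summing over $i$,
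$$
\big(\inf_H|f'|\big)^2\sum_ib_i\le8h^{2\beta-2}\int f^2d\mu.\tag{4.8}
$$

With probability tending to one, $\sum b_i\ge y/2$. Suppose this holds, and that $\int f^2d\mu\le\epsilon^{2\beta}y$. The oscillation of $f'$ on $H$ is at most a negative power of $n$, so (4.8) gives $|f'(x_1)|\le5(\epsilon h)^{\beta-1}$ for large $n$.

Each node is the left endpoint of an interval with exposure at least $n^{1/2}$ and length at most $\Delta$. Since $|f'|\le1$, it follows that $|f(x_l)|\le(\sqrt y+1)n^{-1/4}\le(\epsilon h)^\beta$.

The Taylor polynomial of $f$ at $t$, of degree $r$, satisfies the same $r+1$ bounds up to a constant. After rescaling by $\epsilon h$, these are Hermite interpolation data at fixed nodes, and they determine the polynomial. Hence
$$
\omega_\mu(\epsilon^{2\beta}y)\le C(\epsilon h)^{\beta-\nu},
$$
with $C$ independent of $\epsilon$. As $r<\beta$, we can fix $\epsilon$ so small that the right side of (4.6) exceeds $2C_*$ times this bound. The second part of (4.4) then holds for $\mathbb Q^h$, with $c_*=\epsilon^{2\beta}c_1$.

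*Step 3: imitation by feedback.* The trial can be recorded in time order: the events in $E_1$, then $b_1$, then the events in $E_2$, and so on. Let $\mathcal G_i$ be the record before $E_i$. It determines the position of $E_i$.

Define $\mathbb P^h$ by generating events with intensity function $1$ and, at the end of $E_i$, drawing $b_i$ from its $\mathbb Q^h$-conditional law given the record so far. The exposure is predictable, so $\mathbb P^h\in\mathcal P_n(1)$. We show that
$$
KL(\mathbb Q^h\,\|\,\mathbb P^h)\le Cy^2/R+o(1).\tag{4.9}
$$

In the chain rule for this divergence, the $b_i$ contribute nothing. For given $\mathbf b$, the events in $E_i$ have $\chi^2$-divergence $\exp\{\int_{E_i}(\alpha_{\mathbf b}-1)^2d\mu\}-1$ from their law under intensity $1$. By (4.7), Minkowski's inequality and $KL\le\chi^2$, the contribution of $E_i$ is at most
$$
C\,\mathbb E\big[\{\mathbb E(z_i\mid\mathcal G_i)\}^2\big]+Cn^{-1/4},
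$$
with expectations under $\mathbb Q^h$.

For $i\le R$, condition on $b_1,\dots,b_{i-1}$, and let $\mathbf b^0$ extend these bits by zeros. Let $Z_{\mathbf b}$ be the likelihood ratio of $\alpha_{\mathbf b}$ against $\alpha_{\mathbf b^0}$ for the events in $E_1,\dots,E_{i-1}$. On these intervals the total exposure is at most $m_i$, and
$$
|\alpha_{\mathbf b}-\alpha_{\mathbf b^0}|\le2h^{\beta-1}\Delta2^{-i}=2m_i^{-1/2}.
$$
Both intensities lie in $[1/2,3/2]$. Writing $\mathbb E_0$ for expectation under $\mathbf b^0$, we have for $q=4$ and $q=-2$ that
$$
\mathbb E_0Z_{\mathbf b}^q=\exp\int_{E_1\cup\dots\cup E_{i-1}}\{\alpha_{\mathbf b}^q\alpha_{\mathbf b^0}^{1-q}-q\alpha_{\mathbf b}+(q-1)\alpha_{\mathbf b^0}\}\,d\mu\le C .
$$
Let $\langle\cdot\rangle$ denote the prior average over $b_i,\dots,b_R$. Bayes' formula and the inequalities of Cauchy–Schwarz, Jensen and Minkowski give
$$
\mathbb E\big[\{\mathbb E(z_i\mid\mathcal G_i)\}^2\mid b_1,\dots,b_{i-1}\big]
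=\mathbb E_0\frac{\langle z_iZ_{\mathbf b}\rangle^2}{\langle Z_{\mathbf b}\rangle}
\le\big\{\mathbb E_0\langle z_iZ_{\mathbf b}\rangle^4\big\}^{1/2}\big\{\mathbb E_0\langle Z_{\mathbf b}^{-2}\rangle\big\}^{1/2}\le C\langle z_i\rangle^2 .
$$
Since $\langle z_i\rangle\le2y/R$, summing over $i$ proves (4.9).

*Step 4: repeated trials.* If $t=0$, the right side of (4.9) is at most $Cc_1^2+o(1)$. For small $c_1$, Pinsker's inequality completes the proof of (4.4).

Now let $t>0$. Put $J=\lfloor\sqrt{\log n}\rfloor$ and $h_j=t(\epsilon/2)^j$. For $1\le j\le J$, write $\mathbb P_j$ and $\mathbb Q_j$ for the laws of the trial at scale $h_j$. Trial $j$ takes place within $[t-h_j,t-h_{j+1}]$, and its intensity functions equal $1$ during all earlier trials.

Let $Z_j=d\mathbb Q_j/d\mathbb P_j$ and $\bar Z_j=Z_j1\{Z_j\le J^{1/6}\}$. By (4.9), the $\mathbb Q_j$-mean of $(\log Z_j)_+$ is at most $Cc_1^2\log\log n+2$. Since $\log J\sim\frac12\log\log n$, Markov's inequality shows that, for small $c_1$ and large $n$,
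$$
e_j:=\mathbb E_{\mathbb P_j}\bar Z_j=\mathbb Q_j(Z_j\le J^{1/6})\ge1-\delta .
$$
Put $\eta=J^{-2/3}$ and $q_j=\eta e_j\prod_{i<j}(1-\eta e_i)$. Then $\sum_jq_j\le1$ and $\sum_jq_j\to1$. Define the two laws as follows.

- Under $\mathbb P$, run the trials $\mathbb P_1,\dots,\mathbb P_J$ independently in turn. After trial $j$, end all exposure with probability $\eta\bar Z_j$.
- Under $\mathbb Q$, choose $j$ with probability proportional to $q_j$. Run $\mathbb P_1,\dots,\mathbb P_{j-1},\mathbb Q_j$ independently, and then end all exposure.

Then $\mathbb P\in\mathcal P_n(1)$, and $\mathbb Q$ is a mixture of the required kind. The second part of (4.4) holds by Step 2, because the earlier trials can only reduce $\omega_\mu$.

On the event of stopping after trial $j$, the densities of $\mathbb P$ and $\mathbb Q$ with respect to $\mathbb P_1\otimes\dots\otimes\mathbb P_j$ are at least $q_jW_j\bar Z_j$ and $q_j\bar Z_j$ respectively, where
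$$
W_j=\prod_{i<j}\frac{1-\eta\bar Z_i}{1-\eta e_i}.
$$
Under the product law, $W_j$ is independent of $\bar Z_j$ and has mean one. Its variance is at most $(1+4\eta^2J^{1/6})^J-1$, which tends to zero. Therefore
$$
1-\|\mathbb P-\mathbb Q\|_{TV}\ge\sum_jq_je_j\,\mathbb E\min(W_j,1)\ge1-\delta-o(1).
$$
This proves (4.4) and the theorem. $\square$

### 4.3. Stable exposures and polynomial intensities

For the exposures of the classical theory, the estimator attains the usual rate up to an iterated logarithm, without knowledge of $\beta$.

**Corollary 4.3.** *Assume the conditions of Theorem 4.1. Suppose that, with probability tending to one, $Y\ge c_0n$ on a fixed neighborhood of $t$ in $[0,1]$, where $c_0>0$. Then, with probability at least $1-\delta-o(1)$,*
$$
|\hat\alpha^{(\nu)}(t)-\alpha^{(\nu)}(t)|\le C\Big(\frac{\log\log n}{n}\Big)^{(\beta-\nu)/(2\beta+1)},
$$
*where $C$ also depends on $c_0$ and the neighborhood.*

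**Proof.** Work on the event that $\alpha\in\mathcal A$ and the bound on $Y$ holds. We may assume that $f=\hat\alpha-\alpha$ has $f^{(\nu)}(t)\ne0$, and apply Lemma A.1. By part (i), it suffices to show that $nh^{2\beta+1}\le C\log\log n$. We may assume $nh^{2\beta+1}\ge1$.

The window $B$ meets the neighborhood in an interval of length at least $ch$. A $k$th difference on this interval shows that $|f|\ge ch^\beta$ at one of its points. Since $|f'|\le Ch^{\beta-1}$, a bound of the same order holds on a subinterval of length $ch$. Apply (4.2) at both ends of the subinterval, with $i=l=0$. This gives
$$
c\,g\,nh^{\beta+1}\le2g^2nh+4\Gamma\log\log n
$$
for each of the constants $g=2^{-j}$. Choose $g$ within a factor two of a sufficiently small multiple of $h^\beta$. $\square$

The square root is also the correct order in a parametric model, where the usual least squares bound is of order $\log n$.

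**Corollary 4.4.** *Let $p\ge1$ and $\delta\in(0,1/2)$, and consider the model $\alpha\in\Pi_p\cap\Sigma_{p+1}$ under C1. There are constants $C,c_*>0$ such that the following holds for large $n$. Some estimator $\tilde\alpha$ with values in the model satisfies $\int(\tilde\alpha-\alpha)^2d\mu\le C\sqrt{\log n}$ with probability at least $1-\delta$, for all $\alpha$ and all laws in $\mathcal P_n(\alpha)$. For every estimator with values in the model, this loss exceeds $c_*\sqrt{\log n}$ with probability at least $1/2-\delta$ for some $\alpha$ and some such law.*

**Proof.** Choose a member of the model that passes the tests for $t=0$, whenever one exists, and apply (4.3) on $[0,1]$ with $\varphi=1$. For the converse, take $t=0$, $\beta=p+1$, $\nu=0$ and $C_*=2L$ in Theorem 4.2. Its proof then uses only members of the model. A loss of at most $c_*\lambda_n$ implies $|\tilde\alpha(0)-\alpha(0)|\le2L\omega_\mu(c_*\lambda_n)$. $\square$

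## 5. Bandwidth Selection under Right Censoring

The exposures in Theorem 4.2 rise and fall many times. For survival data without late entry, the number at risk can only fall, although censoring may depend on the past in any way. In this case the inverse exposure weights used by Ramlau-Hansen (1983) and Chen (2011), together with a simple bandwidth rule, lose only a constant.

Let $t>0$. Let $\psi$ be a bounded function on $[1,2]$ with $\int_1^2\psi(u)(-u)^jdu=\nu!\,1\{j=\nu\}$ for $0\le j\le r$. For $h\in\mathcal H=\{2^{-j}t:j\ge1\}$ define
$$
T_h=h^{-\nu-1}\int_{t-2h}^{t-h}\psi\Big(\frac{t-s}h\Big)\frac{1\{h^{2\beta+1}Y(s)\ge1\}}{Y(s)}\,dN(s),
$$
with $0/0=0$. Let $\hat h$ be the smallest $h\in\mathcal H$ with $h^{2\beta+1}Y(t-h)\ge1$, and put $T=T_{\hat h}$. If there is no such $h$, put $\hat h=t$ and $T=0$. This rule uses the value of $\beta$.

**Theorem 5.1.** *Under C1–C3, if $t>0$, then $\mathbb E\big[\{T-\alpha^{(\nu)}(t)\}^2/\omega_\mu(1)^2\big]\le C$.*

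**Proof.** Let $h^{\beta-\nu}X_h$ be the expression for $T_h$ with $dM_\alpha$ in place of $dN$. Put $\phi_h(u)=h^{2\beta+1}Y(t-uh)$. By C3, $\phi_h\ge2\phi_{h/2}$, and so
$$
\mathbb E\sum_{h\in\mathcal H}X_h^2\le C\,\mathbb E\int_1^2\sum_{h\in\mathcal H}\frac{1\{\phi_h(u)\ge1\}}{\phi_h(u)}\,du\le C .
$$
If $\hat h\in\mathcal H$, the indicator in $T_{\hat h}$ equals one on the whole window. Taylor's formula then gives
$$
|T-\alpha^{(\nu)}(t)|\le\hat h^{\beta-\nu}\big(C+\sup_h|X_h|\big).
$$
This also holds if $\hat h=t$.

For $h=\hat h/2$ we have $Y<h^{-2\beta-1}$ on $[t-h,1]$. With $\chi$ as in Section 4.2, the function $ch^{\beta-\nu}(s-t)^\nu\chi((s-t)/h)$ is therefore admissible in (2.1) with $\lambda=1$. Hence $\omega_\mu(1)\ge c\hat h^{\beta-\nu}$. $\square$

## 6. Comparison with Maximum Partial Likelihood

We now show that Theorem 4.1 cannot be obtained by simply maximizing the log-partial likelihood
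$$
\ell(\gamma)=\int\log\gamma\,dN-\int(\gamma-1)\,d\mu .
$$
The example steers the design by past residuals, an idea that goes back to Lai and Wei (1982).

**Proposition 6.1.** *Let $t>0$, $1<\beta\le p+1$ and $\alpha\equiv1$, and let $\Gamma$ be as in Theorem 4.1. There is a sequence of laws in $\mathcal P_n(1)$ under which $\hat\alpha'(t)\to0$ in probability, while $1/|\tilde\gamma'(t)|=O_P(1)$ for any maximizer $\tilde\gamma$ of $\ell$ over $\Sigma_\beta$ or over linear functions.*

In the example, $Y$ takes only the values $0$ and $n$, and vanishes outside $[t-2n^{-1/4},t]$. So the linear maximizer is the MLPLE of order one with the uniform kernel, for every bandwidth of at least $2n^{-1/4}$.

**Proof.** Use only the intervals $E_1,\dots,E_{R+1}$ of Section 4.2, with $h=1$ and $x_1=t-2\Delta$. Let $M=M_\alpha$ and $\zeta_i=m_i^{-1/2}\int_{E_i}dM$, and choose $b_i=1\{\zeta_i<0\}$. The $\zeta_i$ are independent standardized Poisson variables whose parameters tend to infinity. Hence $\sum b_i\ge R/4$ with probability tending to one. For $\nu=1$, (4.8) then gives $\omega_\mu(\lambda_n)\le C(\lambda_n/R)^{1/2}+o(1)\to0$. Theorem 4.1 proves the first assertion.

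Since $n\tau^3\to0$, (4.5) gives
$$
\int(s-\xi)\,dM=-\sum_{j\ge0}2^{-j}\sum_{i\le R-j}b_{i+j}\zeta_i+o_P(1)=R\{(2\pi)^{-1/2}+o_P(1)\}.
$$
Here the law of large numbers applies to $j=0$, and for each $j\ge1$ the summands are centered and orthogonal. Also $|s-\xi|\le3m_i^{-1/2}$ on $E_i$, so $\int(s-\xi)^2dN\le\{9+o_P(1)\}R$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we find that $\gamma_0(s)=1+(s-\xi)/60$ satisfies $\ell(\gamma_0)\ge cR$ with probability tending to one. This function is linear and belongs to $\Sigma_\beta$.

Now suppose $0\le\gamma\le L$ and $|\gamma'|\le\kappa\le L$ on $H$. Let $1+u$ be the value of $\gamma$ at the right end of $H$. Integration by parts and the bound $\log(1+x)\le x-cx^2$ for $-1\le x\le L$ give
$$
\ell(\gamma)\le\kappa\int_H|M(s)|\,ds+uM(1)-c\big(u^2/2-L^2\tau^2\big)N(E_{R+1}).
$$
The supremum over $u$ of the last two terms is $O_P(1)$. Splitting $H$ into gaps and exposed intervals,
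$$
\mathbb E\int_H|M(s)|\,ds\le\sum_{i\le R}\Delta2^{-i}(2m_i)^{1/2}+2\tau(n\tau)^{1/2}=O(R).
$$
Thus $\ell(\gamma)\le\kappa\,O_P(R)+O_P(1)$, uniformly in such $\gamma$.

For a maximizer over $\Sigma_\beta$ we may take $\kappa\le|\tilde\gamma'(t)|+o(1)$, and $\ell(\tilde\gamma)\ge\ell(\gamma_0)$ gives the result. A linear maximizer satisfies $\int\tilde\gamma\,d\mu=N(1)$, by maximization over scalar multiples. If its slope is at most one in absolute value, it therefore equals $1+o_P(1)$ on $H$, and the same argument applies. $\square$

## 7. Conclusion and Discussion

For Hölder smoothness above one and exposures bounded by $n$, we have found how much is lost, in the worst case, when the exposure is allowed to depend on the past. The loss in effective exposure has the order (1.1). For nonincreasing exposures, $t>0$ and known smoothness, it is bounded.

The two boundaries behave differently. Under a stable exposure, automatic boundary correction treats them alike. Under feedback, every $t>0$ can be approached by repeated trials on shrinking windows, whereas all windows around $t=0$ start at the same time. This accounts for the factor $\sqrt{\log\log n}$.

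Several limitations should be noted. The lower bound uses highly irregular exposures, and it treats the exposure mechanism as unknown. It does not settle what can be gained when a particular mechanism is known. The estimator of Section 3 requires the bound $L$. We have not optimized its constants or studied its computation and finite sample behavior.

## Appendix

### A. Local comparison of a Hölder function with a polynomial

Taylor's theorem approximates a function with a small additive error. That is not enough here, since the exposure may concentrate near the zeros of the function. The following lemma gives a multiplicative comparison.

**Lemma A.1.** *Let $\beta>1$, $\|f\|_\beta\le2L$ and $f^{(\nu)}(t)\ne0$. There are $h\in\{2^{-j}:j\ge0\}$ and $0\le k\le r$ such that the following hold on $B=[t-h,t+h]\cap[0,1]$, with constants depending only on $\beta$ and $L$.*

- (i) *$|f^{(j)}|\le Ch^{\beta-j}$ for all $j\le r$, and $|f^{(k)}|\ge ch^{\beta-k}$.*
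- (ii) *$f=P\varphi$, where $1\le\varphi\le2$ and $P\in\Pi_r$ has coefficients bounded by $C$.*
- (iii) *$|f^{(\nu)}(t)|\le C\,\omega_\mu\big(\int_Bf^2d\mu\big)$ for every finite measure $\mu$.*

**Proof.** For a constant $A\ge2L$, let
$$
h_*=\max_{0\le j\le r}\big\{|f^{(j)}(t)|/A^{r+1-j}\big\}^{1/(\beta-j)}\in(0,1].
$$
Let $k$ attain the maximum, and let $h$ be the power of two with $h\le h_*<2h$. Then $|f^{(j)}(t)|\le2^\beta A^{r+1-j}h^{\beta-j}$ for all $j\le r$, and $|f^{(k)}(t)|\ge A^{r+1-k}h^{\beta-k}$. By Taylor's formula,
$$
|f^{(k)}(s)-f^{(k)}(t)|\le C'A^{r-k}h^{\beta-k},\qquad s\in B,
$$
with $C'$ independent of $A$. Fix $A\ge3C'$. Then $f^{(k)}$ has constant sign on $B$ and varies by a factor of at most two. This and Taylor's formula give (i).

For (ii) we prove the following by induction on $k$: if $F\in C^k(B)$ and $m\le F^{(k)}\le2m$ for some $m>0$, then $F=P\varphi$ with $P\in\Pi_k$ and $1\le\varphi\le2$. For $k=0$ take $P=m$. For $k\ge1$, let $s_0$ minimize $|F|$ on $B$, and put
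$$
F_1(s)=\int_0^1F'\big(s_0+u(s-s_0)\big)\,du .
$$
Then $m/k\le F_1^{(k-1)}\le2m/k$, so $F_1=P_1\varphi_1$ by the induction hypothesis. Hence
$$
F(s)=F(s_0)+(s-s_0)P_1(s)\varphi_1(s).
$$
The two terms never have opposite signs. Indeed, either $F(s_0)=0$, or $F$ has constant sign and $|F|\ge|F(s_0)|$. So $P(s)=F(s_0)+(s-s_0)P_1(s)$ has the required property.

Apply this to $f$ or $-f$. The interval $B$ has length at least $h$, and $|P|\le|f|\le Ch^\beta$ on it. Therefore $|P^{(l)}(t)|\le Ch^{\beta-l}\le C$ for $l\le r$, and the coefficients of $P$ are bounded.

For (iii), let $f_1(s)=f(s)\chi((s-t)/h)$, with $\chi$ as in Section 4.2. By (i), the Hölder condition on $f^{(r)}$ and Leibniz's rule, $\|f_1\|_\beta\le C$, and we may take $C\ge1$. Also $f_1^{(\nu)}(t)=f^{(\nu)}(t)$ and $\int f_1^2d\mu\le\int_Bf^2d\mu$. Inserting $f_1/C$ in (2.1) completes the proof. $\square$
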